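\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WM}{W_{\mathrm{MM}}}
\newcommand{\id}{\mathrm{id}}
\begin{document}
\title{The sharp large deviation price of matching $k$ quantiles instead of the mean in location models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compare method-of-quantiles and method-of-moments estimators of a location parameter through the widths of the level sets of their rate functions. The error distribution function is known, continuous and strictly increasing, with finite mean. We consider estimators which solve a weighted sum of at most $k$ quantile matching equations, with probability levels and weights chosen according to the distribution and the error exponent. We prove that, at every exponent, their optimal width is at most $1+1/k$ times the width for the sample mean. The Laplace distribution shows that this constant cannot be lowered for any $k$. For log-concave densities the same sharp bound holds for linear combinations of $k$ sample quantiles, and for $k=1$ the median suffices.\\
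\ \\
\emph{AMS Subject Classification:} 60F10; 62F12; 62G30.\\
\emph{Keywords:} dithering; Laplace distribution; location parameter; method of quantiles; worst-case efficiency.
\end{abstract}

\section{Introduction}
A location parameter can be estimated by matching the mean (Method of Moments, MM) or by matching quantiles (Method of Quantiles, MQ). The second method is much less sensitive to heavy tails, and it is natural to ask how much accuracy it can lose when the tails are light.

Large deviation principles for both methods, with one probability level for MQ, are proved in (Bignozzi, Macci and Petrella 2016). There the rate functions are compared one distribution at a time, mainly through their second derivatives at the true parameter. Among location models, MM wins for the Normal and logistic distributions, and the best MQ estimator wins for the Gumbel distribution. This leaves open how large the loss can be over all distributions and all sizes of deviation, and how much of it is removed by using more levels.

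The choice of a few sample quantiles with small asymptotic variance goes back to (Mosteller 1946). Worst-case comparisons with the mean begin with (Hodges and Lehmann 1956); for instance the median has efficiency at least $1/3$ for symmetric unimodal densities. These results concern deviations of order $n^{-1/2}$. For fixed deviations, (Sievers 1978) finds the optimal exponent among translation equivariant estimators, and compares standard estimators numerically in three models. For fixed sample size and growing deviations, (Jure\v{c}kov\'a 1981) shows the advantage of the mean over robust estimators under exponential tails. Our extremal example exploits the same effect.

There is also related work on testing from quantized observations. For general pairs of distributions, a fixed number of cells can cost an unbounded logarithmic factor in squared Hellinger distance; see (Bhatt et al.\ 2021) and (Pensia, Jog and Loh 2023), and (Compton and Valiant 2025) for applications to location estimation. Their benchmark is the likelihood ratio test. Ours is the sample mean, and for this benchmark we know of no earlier bound valid for all location models and all exponents.

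Here we determine the exact worst case. Let $\WM(\delta)$ be the width of the set where the MM rate function is at most $\delta$. Let $W_k(\delta)$ be the infimum of the same width over MQ estimators with at most $k$ levels (Definition \ref{def:MQ}). We prove that, for every $k\geq1$,
\begin{equation}\label{eq:main}
\sup_G\ \sup_{\delta>0}\ \frac{W_k(\delta)}{\WM(\delta)}=1+\frac1k,
\end{equation}
where $G$ ranges over the continuous, strictly increasing distribution functions on $\R$ with finite mean. In particular the best single quantile is never more than twice as wide as the mean.

This constant cannot be seen from second derivatives. For a fixed light-tailed $G$ and $\delta\to0$, the ratio is at most $1+O(k^{-2}\log k)$ for large $k$. Moreover the supremum is approached by the Laplace distribution, for which the median is the maximum likelihood estimator and is locally better than the mean.

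Section \ref{sec:prel} contains the definitions. In Section \ref{sec:MQ} we find the rate function of the MQ estimators and a criterion for bounding its width. The upper bound in \eqref{eq:main} is proved in Section \ref{sec:main}. Section \ref{sec:ex} treats the Laplace distribution, which gives the lower bound, and log-concave distributions. Two numerical inequalities are checked in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prel}
The following condition is assumed throughout.

\begin{condition}\label{cond}
The random variables $\{X_n:n\geq1\}$ are i.i.d.\ with distribution function $F_{\theta_0}$, where $F_\theta(x):=G(x-\theta)$. The known distribution function $G$ is continuous and strictly increasing on $\R$, and has finite mean $\mu$.
\end{condition}

All our estimators are translation equivariant, so we take $\theta_0=0$. We write $X$ for a random variable with distribution function $G$.

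\subsection{Large deviations}
We use the large deviation principle (LDP) with speed $n$, Cram\'er's Theorem and the contraction principle as in (Dembo and Zeitouni 1998, Theorems 2.2.3 and 4.2.1). By Cram\'er's Theorem the MM estimators $\bar X_n-\mu$ satisfy the LDP with the convex rate function
$$J(\theta):=\sup_{\gamma\in\R}\{\gamma(\theta+\mu)-\Lambda(\gamma)\},\qquad\Lambda(\gamma):=\log\E e^{\gamma X}.$$

\begin{definition}
The \emph{width} of a rate function $I$ at the exponent $\delta>0$ is the diameter of $\{\theta:I(\theta)\leq\delta\}$. The width of $J$ is denoted by $\WM(\delta)$; it may be infinite.
\end{definition}

\begin{remark}[Meaning of the width]
Suppose that estimators $T_n$ have rate function $I$ and $\{I\leq\delta\}=[a,b]$. Then, for every $\varepsilon>0$, the interval $[T_n-b-\varepsilon,T_n-a+\varepsilon]$ misses the parameter with probability at most $e^{-n\delta+o(n)}$. If $I$ is monotone on each side of its zero $\theta=0$ and $I''(0)>0$, the width is asymptotic to $\sqrt{8\delta/I''(0)}$ as $\delta\to0$. So this limit recovers the comparison of second derivatives.
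\end{remark}

For probability vectors $m$ and $p$ let $H(m|p):=\sum_im_i\log(m_i/p_i)$, with $0\log0=0$. For $x=(x_1,\ldots,x_j)$ with $x_1<\cdots<x_j$, put $x_0:=-\infty$, $x_{j+1}:=\infty$ and
$$p_i(x):=G(x_{i+1})-G(x_i)\qquad(i=0,\ldots,j).$$
We write $\one:=(1,\ldots,1)$. The next lemma is standard, and is needed only in Section \ref{sec:ex}.

\begin{lemma}[LD for several sample quantiles]\label{lem:os}
Let $0=\lambda_0<\lambda_1<\cdots<\lambda_{j+1}=1$ and $m_i:=\lambda_{i+1}-\lambda_i$. The vectors of order statistics $(X_{\lceil\lambda_in\rceil:n})_{1\leq i\leq j}$ satisfy the LDP with good rate function equal to $H(m|p(x))$ if $x_1<\cdots<x_j$, and to $\infty$ otherwise.
\end{lemma}
\begin{proof}
The vector is distributed as $\big(G^{-1}(\sum_{l<i}\Gamma_l/\sum_l\Gamma_l)\big)_i$, where $\Gamma_0,\ldots,\Gamma_j$ are independent and $\Gamma_l$ is a sum of $nm_l+O(1)$ independent standard exponential variables. The vectors $(\Gamma_l/n)_l$ satisfy the LDP on $(0,\infty)^{j+1}$ with good rate function $\sum_l\{y_l-m_l-m_l\log(y_l/m_l)\}$. At $y=cp(x)$ this equals $c-1-\log c+H(m|p(x))$. The contraction principle gives the result.
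\end{proof}

\subsection{MQ estimators}
Let $\hat F_n$ be the empirical distribution function. Matching the quantile at level $\lambda$ means solving $\hat F_n(F_\theta^{-1}(\lambda))=\lambda$. With several levels we solve a weighted sum of these equations.

\begin{definition}\label{def:MQ}
Let $1\leq j\leq k$, $0<\lambda_1<\cdots<\lambda_j<1$ and $a_1,\ldots,a_j>0$. Then
$$\hat\theta_n:=\min\Big\{\theta:\sum_{i=1}^ja_i\big[\hat F_n(F_\theta^{-1}(\lambda_i))-\lambda_i\big]\geq0\Big\}$$
defines a sequence of \emph{MQ estimators with at most $k$ levels}.
\end{definition}

For $k=1$ we have $\hat\theta_n=X_{\lceil\lambda_1n\rceil:n}-G^{-1}(\lambda_1)$. This is the estimator in (Bignozzi, Macci and Petrella 2016), up to a rounding of $\lambda_1n$ which does not affect the rate function. In general, if we set $q_i:=G^{-1}(\lambda_i)$ and
\begin{equation}\label{eq:psi}
\psi(x):=\sum_{i=1}^ja_i(\lambda_i-1_{\{x\leq q_i\}}),
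\end{equation}
then $\hat\theta_n\leq\theta$ if and only if $\sum_{l=1}^n\psi(X_l-\theta)\leq0$.

Let $\Psi_k$ be the class of nondecreasing functions $\R\to\R$ with at most $k+1$ values. Apart from their values at the jumps, the functions \eqref{eq:psi} are exactly the nonconstant $\psi\in\Psi_k$ with $\E\psi(X)=0$.

\section{Results for MQ estimators}\label{sec:MQ}
The two results in this section adapt the classical treatment of monotone estimating equations; see (Huber 1968), (Sievers 1978) and, for a recent version, (van Parys and Zwart 2026).

\begin{proposition}[Rate function with several levels]\label{prop:LDP}
The estimators in Definition \ref{def:MQ} satisfy the LDP with rate function
$$I_\psi(\theta):=\max_{\gamma\in\R}\big\{-\log\E e^{\gamma\psi(X-\theta)}\big\}.$$
The maximizing $\gamma$ has the sign of $\theta$. The function $I_\psi$ is continuous, vanishes at $0$, and increases strictly to infinity as $\theta$ moves away from $0$ on either side.
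\end{proposition}
\begin{proof}
For every $\theta$ the variable $\psi(X-\theta)$ takes the same finitely many values, of both signs, with positive probabilities which are continuous in $\theta$. So the maximum is attained and is continuous in $\theta$. The mean $\E\psi(X-\theta)$ is strictly decreasing and vanishes at $0$, which gives the sign of the maximizer. For fixed $\gamma>0$, $\E e^{\gamma\psi(X-\theta)}$ decreases strictly to $e^{\gamma\psi(-\infty)}$ as $\theta\to\infty$, and $\psi(-\infty)<0$. This proves the claims on $(0,\infty)$; the other side is symmetric.

By Cram\'er's Theorem, $\frac1n\log P(\hat\theta_n>\theta)\to-I_\psi(\theta)$ for $\theta>0$, and $\frac1n\log P(\hat\theta_n\leq\theta)\to-I_\psi(\theta)$ for $\theta<0$. These limits give the upper bound for closed sets. Subtracting two tail probabilities, whose exponents differ by strict monotonicity, gives the lower bound for open sets.
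\end{proof}

\begin{definition}
We denote by $W_k(\delta)$ the infimum of the widths at $\delta$ of the rate functions of MQ estimators with at most $k$ levels.
\end{definition}

\begin{proposition}[A criterion for the width]\label{prop:crit}
Let $t,\delta>0$. Suppose that there are $\psi\in\Psi_k$ and $\alpha,\beta>0$ with $\alpha+\beta=1$ such that
\begin{equation}\label{eq:crit}
\big(\E e^{\alpha\psi(X)}\big)^\beta\big(\E e^{-\beta\psi(X+t)}\big)^\alpha<e^{-\delta}.
\end{equation}
Then $W_k(\delta)\leq t$.
\end{proposition}
\begin{proof}
Adding a constant to $\psi$ does not change the product. So we may assume that the two expectations are equal, and hence both are less than $e^{-\delta}$. By Jensen's inequality $\E\psi(X)<0<\E\psi(X+t)$. Thus $\E\psi(X+s)=0$ for some $s\in(0,t)$, and $\tilde\psi:=\psi(\cdot+s)$ defines MQ estimators. The choices $\gamma=\alpha$ and $\gamma=-\beta$ give $I_{\tilde\psi}(s)>\delta$ and $I_{\tilde\psi}(s-t)>\delta$. Therefore $\{I_{\tilde\psi}\leq\delta\}\subset(s-t,s)$.
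\end{proof}

\section{Global comparison between MM and MQ estimators}\label{sec:main}
Our main result is the following.

\begin{theorem}[Universal bound]\label{th:main}
Assume Condition \ref{cond}, and let $k\geq1$ and $\delta>0$. The hypothesis of Proposition \ref{prop:crit} holds for every $t>(1+1/k)\WM(\delta)$. Consequently
$$W_k(\delta)\leq\Big(1+\frac1k\Big)\WM(\delta).$$
\end{theorem}

After a normalization, the proof splits into two cases. For $k\geq2$ we turn the identity, which is the estimating function of the mean, into a step function by clipping and randomized rounding. For $k=1$ these estimates are too weak, and we use the arcsine transformation instead.

\subsection{Normalization}\label{sub:norm}
Fix a finite $t>(1+1/k)\WM(\delta)$, and put $h:=t/(k+1)$ and $L:=t-h>\WM(\delta)$. The set $\{J\leq\delta\}$ is an interval containing $0$. So there are $\theta_2<0<\theta_1$ outside it with $\theta_1-\theta_2=L$. Since $\Lambda(\gamma)\geq\gamma\mu$, there are $\gamma_1,\gamma_2>0$ such that
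\begin{equation}\label{eq:gammas}
\Lambda(\gamma_1)<\gamma_1(\theta_1+\mu)-\delta,\qquad\Lambda(-\gamma_2)<-\gamma_2(\theta_2+\mu)-\delta.
\end{equation}
The claim is invariant under translations of $X$, and under multiplication of $X$ and $t$ by the same positive number. After multiplying by $\gamma_1+\gamma_2$, we may assume that $\alpha:=\gamma_1$ and $\beta:=\gamma_2$ satisfy $\alpha+\beta=1$. The number $M:=(\E e^{\alpha X})^\beta(\E e^{-\beta X})^\alpha$ is translation invariant, and is at least $1$ by H\"older's inequality. So, after a translation, \eqref{eq:gammas} yields
\begin{equation}\label{eq:M}
\E e^{\alpha X}=\E e^{-\beta X}=M,\qquad1\leq M<e^{\alpha\beta L-\delta}.
\end{equation}

\subsection{The case $k\geq2$}
For a function $\xi:\R\to\R$ set
$$D(\xi):=\frac1\alpha\log\E e^{\alpha\xi(X)}+\frac1\beta\log\E e^{-\beta\xi(X+t)}.$$
This is unchanged if a constant is added to $\xi$. Inequality \eqref{eq:crit} reads $D(\psi)<-\delta/(\alpha\beta)$, and \eqref{eq:M} gives $D(\id)<-\delta/(\alpha\beta)-h$. So it suffices to find $\psi\in\Psi_k$ with
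\begin{equation}\label{eq:goal}
D(\psi)\leq D(\id)+h.
\end{equation}
For $S\geq0$ let $\xi_S(x)$ be the point of $[t/2-S,t/2+S]$ nearest to $x$; this is the clipping in (Huber 1964). Put $\eta(t):=\int_0^1e^{tu^2/2}du$.

\begin{lemma}[Clipping]\label{lem:clip}
(i) For $a\geq0$ we have $D(\xi_{t/2+a})\leq D(\id)+2e^{-a}$.\\
(ii) For every $k\geq1$ there is $S\geq0$ such that
$$D(\xi_S)+\frac{S^2}{6k^2}\leq D(\id)+\frac{t}{3k^2}\log\big(1+3k^2\eta(t)\big).$$
\end{lemma}
\begin{proof}
(i) Let $\xi:=\xi_{t/2+a}$. The weighted arithmetic-geometric mean inequality gives $e^{-\alpha a}\leq\beta e^{\alpha x}+\alpha e^{-a}e^{-\beta x}$. Since $\xi(x)\leq\max\{x,-a\}$, we get
$$e^{\alpha\xi(x)}\leq e^{\alpha x}+\alpha e^{-a}e^{-\beta x}.$$
In the same way, $\xi(x+t)-t\geq\min\{x,a\}$ gives
$$e^{-\beta(\xi(x+t)-t)}\leq e^{-\beta x}+\beta e^{-a}e^{\alpha x}.$$
Take expectations, and use \eqref{eq:M} and $\log(1+y)\leq y$.

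(ii) Define
$$\Phi_S(x):=\frac{e^{\alpha\xi_S(x)}-e^{\alpha x}}{\alpha}+\frac{e^{-\beta(\xi_S(x+t)-t)}-e^{-\beta x}}{\beta}.$$
By \eqref{eq:M} and $\log y\leq y-1$ we have $D(\xi_S)-D(\id)\leq\E\Phi_S(X)/M$.

Let $c:=1/(1+3k^2\eta(t))$ and $V(y):=\min\{1,ce^{y^2/(2t)}\}$. We choose $S\geq0$ at random, with $P(S\leq y)=V(y)$ for $y\geq0$. Thus $S$ is bounded by $S_1:=\sqrt{2t\log(1/c)}$. The function $\Phi(x):=\E_S\Phi_S(x)$ is locally Lipschitz and, almost everywhere,
\begin{align*}
\Phi'(x)&=e^{-\beta x}P(S<|x+t/2|)-e^{\alpha x}P(S<|x-t/2|)\\
&=e^{-\beta x}\big[V(x+t/2)-e^xV(x-t/2)\big].
\end{align*}
Since $e^{(x+t/2)^2/(2t)}=e^xe^{(x-t/2)^2/(2t)}$, the bracket is nonpositive for $x>0$ and nonnegative for $x<0$. Hence $\Phi\leq\Phi(0)$.

Next, $e^{\alpha y}+e^{\beta y}\leq1+e^y$ for $y\geq0$, so
$$\Phi_S(0)=\int_0^{(t/2-S)_+}(e^{\alpha y}+e^{\beta y})dy\leq\int_0^{(t/2-S)_+}(1+e^y)dy.$$
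It follows that
$$\Phi(0)\leq c\int_0^{t/2}(1+e^y)e^{(t/2-y)^2/(2t)}dy=c\int_0^te^{y^2/(2t)}dy=ct\eta(t).$$
Finally $\E S^2=\int_0^{S_1}2y(1-V(y))dy=2t(\log(1/c)-1+c)$. Since $M\geq1$, we obtain
$$\E_S\Big[D(\xi_S)-D(\id)+\frac{S^2}{6k^2}\Big]\leq ct\eta(t)+\frac{t}{3k^2}\Big(\log\frac1c-1+c\Big)=\frac{t}{3k^2}\log\frac1c.$$
Some value of $S$ does at least as well as this average.
\end{proof}

Part (ii) of the next lemma uses the dithered quantizer of signal processing; see (Schuchman 1964).

\begin{lemma}[Rounding]\label{lem:round}
Let $\Delta>0$ and let $\xi$ be nondecreasing.\\
(i) If $r\geq4\log\cosh(\Delta/4)$ and $\xi$ takes values in an interval of length $k\Delta+r$, there is $\psi\in\Psi_k$ with $D(\psi)\leq D(\xi)+r$.\\
(ii) If $\xi$ takes values in an interval of length $k\Delta$, there is $\psi\in\Psi_k$ with $D(\psi)\leq D(\xi)+\Delta^2/24$.
\end{lemma}
\begin{proof}
We may assume that the interval starts at $0$. Let $U$ be uniform on $[0,1)$. We construct random functions $\psi_U\in\Psi_k$ such that, for all $x$,
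\begin{equation}\label{eq:rand}
\E_Ue^{\alpha\psi_U(x)}\leq e^{\alpha(\xi(x)+r_1)},\qquad\E_Ue^{-\beta\psi_U(x)}\leq e^{-\beta(\xi(x)-r_2)}.
\end{equation}
Then $\E_UD(\psi_U)\leq D(\xi)+r_1+r_2$ by concavity of the logarithm, and we pick a suitable value of $U$.

(i) For $y\in[0,k\Delta]$ let $N_y:=\Delta\lfloor y/\Delta+U\rfloor$ and $\ell_y(\gamma):=\log\E e^{\gamma N_y}$. Put $f_+(y):=\ell_y(\alpha)/\alpha$ and $f_-(y):=-\ell_y(-\beta)/\beta$. Then $f_+$ is an increasing bijection of $[0,k\Delta]$.

Either $N_y$ is constant, or it takes two values at distance $\Delta$. In the second case $\ell_y'(\gamma)=c_1+\frac\Delta2\tanh(\frac{\gamma\Delta}2+c_2)$ for some constants $c_1,c_2$. Since $\tanh A-\tanh B\leq2\tanh\frac{A-B}2$ for $A\geq B$, in both cases
$$f_+(y)-f_-(y)=\int_0^1\big[\ell_y'(\alpha v)-\ell_y'(-\beta v)\big]dv\leq\int_0^1\Delta\tanh\frac{v\Delta}4\,dv=4\log\cosh\frac\Delta4\leq r.$$
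Set $y(x):=f_+^{-1}(\min\{\xi(x),k\Delta\})$ and $\psi_U(x):=N_{y(x)}$. Then $f_+(y(x))\leq\xi(x)$. Also $f_-(y(x))\geq\xi(x)-r$: this follows from the last display if $\xi(x)\leq k\Delta$, and from $f_-(k\Delta)=k\Delta$ otherwise. So \eqref{eq:rand} holds with $r_1=0$ and $r_2=r$.

(ii) Set $\psi_U(x):=\Delta(\lfloor\xi(x)/\Delta+U\rfloor-U+1/2)$. For each $x$ the error $\psi_U(x)-\xi(x)$ is uniform on $[-\Delta/2,\Delta/2]$. Its moment generating function is $\sinh(\gamma\Delta/2)/(\gamma\Delta/2)\leq e^{\gamma^2\Delta^2/24}$. So \eqref{eq:rand} holds with $r_1=\alpha\Delta^2/24$ and $r_2=\beta\Delta^2/24$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} for $k\geq2$]
Take $S$ from Lemma \ref{lem:clip}(ii), and apply Lemma \ref{lem:round}(ii) to $\xi_S$ with $\Delta=2S/k$ (if $S=0$, take $\psi=\xi_0$). We get $\psi\in\Psi_k$ with
\begin{equation}\label{eq:small}
D(\psi)\leq D(\id)+\frac{t}{3k^2}\log\big(1+3k^2\eta(t)\big).
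\end{equation}
If $h\leq2$, the last term is at most $h$ by Lemma \ref{lem:num}(i). So \eqref{eq:goal} holds.

Now let $h>2$. By Lemma \ref{lem:clip}(i), $\xi:=\xi_{t/2+\log4}$ satisfies $D(\xi)\leq D(\id)+1/2$. Put $\Delta:=h+5/3$ and $r:=h-1/2$. Then $r\geq4\log\cosh(\Delta/4)$ by Lemma \ref{lem:num}(ii), and
$$k\Delta+r=t+\frac{5k}3-\frac12\geq t+\frac{17}6>t+2\log4.$$
Thus Lemma \ref{lem:round}(i) applies to $\xi$, and gives \eqref{eq:goal}.
\end{proof}

\subsection{The case $k=1$}
\begin{proof}[Proof of Theorem \ref{th:main} for $k=1$]
Here $t=2L$. Suppose that the hypothesis of Proposition \ref{prop:crit} fails. Let $z(x):=\arcsin(2G(x)-1)$, and let $Y:(-\pi/2,\pi/2)\to\R$ be its inverse. Define $d\in(0,\pi)$ by $\cos(d/2)=e^{-\delta}$.

Fix $x$, and put $v:=G(x)$ and $u:=G(x+t)$. Let $\psi$ equal $\log\frac vu$ on $(-\infty,x+t]$ and $\log\frac{1-v}{1-u}$ elsewhere. With both exponents equal to $1/2$, the left side of \eqref{eq:crit} is
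$$\sqrt{uv}+\sqrt{(1-u)(1-v)}=\cos\frac{z(x+t)-z(x)}2.$$
Our assumption therefore gives
\begin{equation}\label{eq:incr}
z(x+t)-z(x)\leq d\qquad\mbox{for all }x\in\R.
\end{equation}
Thus $Y(z+d)-Y(z)\geq t$ whenever both terms are defined.

The variable $Z:=z(X)$ has the even density $\frac12\cos z$. With $\alpha,\beta$ as in \eqref{eq:M}, set
$$R(z):=\alpha\beta(Y(z)-Y(-z)),\qquad s:=\alpha\beta t.$$
The function $R$ is odd and increasing, and $R(z)+R(d-z)\geq2s$ whenever both terms are defined. H\"older's inequality and \eqref{eq:M} give
\begin{equation}\label{eq:contra}
\E\cosh R(Z)=\E e^{R(Z)}\leq M<e^{s/2}\cos(d/2).
\end{equation}
We show that \eqref{eq:contra} is impossible.

\smallskip\noindent\underline{Large exponents} (namely $\sin(d/2)\geq5/9$).
Let $z\in(d/2,\pi/2)$. If $z\leq d$, pair $z$ with $d-z\in[0,d/2)$. Then $\cos(d-z)\geq\cos z$, and $\sinh R(z)+\sinh R(d-z)\geq2\sinh s$ by convexity of $\sinh$ on $[0,\infty)$. If $z>d$, then $R(z)\geq2s$, and so $\sinh R(z)\geq2\sinh s$. Hence
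$$\E\sinh|R(Z)|=\int_0^{\pi/2}\sinh R(z)\cos z\,dz\geq\kappa\sinh s,\qquad\kappa:=2\Big(1-\sin\frac d2\Big)\leq\frac89.$$
By Jensen's inequality for $y\mapsto\sqrt{1+y^2}$, and then the arithmetic-geometric mean inequality,
$$(\E\cosh R(Z))^2\geq1+\kappa^2\sinh^2s\geq1-\frac{\kappa^2}2+\frac{\kappa^2}4e^{2s}\geq\kappa\sqrt{1-\kappa^2/2}\;e^s.$$
For $\kappa\leq8/9$ we have $\sqrt{1-\kappa^2/2}\geq1-\kappa/4$. Since $\kappa(1-\kappa/4)=\cos^2(d/2)$, this contradicts \eqref{eq:contra}.

\smallskip\noindent\underline{Small exponents} (namely $\sin(d/2)<5/9$).
Here $d<1.2$, so $b:=d/1.3<1$. Let $\varphi(z):=\cos^2z$ for $|z|\leq\pi/2$, and $\varphi(z):=0$ otherwise. For $|\omega|>2$ its Fourier transform is $-4\sin(\pi\omega/2)/(\omega(\omega^2-4))$. For integers $l\geq1$ we have $2\pi l/d\geq4l$, so at $\omega=\pm2\pi l/d$ the transform has modulus at most $1/(4(4l^2-1))$. The Poisson summation formula gives, for every $z_0$,
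$$d\sum_{j\in\mathbb Z}\varphi(z_0+jd)\geq\frac\pi2-\frac12\sum_{l\geq1}\frac1{4l^2-1}=\frac\pi2-\frac14>1.3.$$

For fixed $x$, list the points $z(x+it)$, $i\in\mathbb Z$, as an increasing sequence $(z_j)$ with $z_0\leq0<z_1$. By \eqref{eq:incr}, $|z_j|\leq|z_0+jd|$ for all $j$. Since $\varphi$ is even and nonincreasing on $[0,\infty)$, we get $\sum_j\varphi(z_j)\geq1/b$. Integration over $x\in[0,t)$ yields $\int_\R\cos^2z(x)\,dx\geq t/b$. Now $\cos^2z(x)=4G(x)(1-G(x))$, so an integration by parts gives
$$\E[R(Z)\sin Z]=2\alpha\beta\,\E[X(2G(X)-1)]=2\alpha\beta\int_\R G(1-G)\,dx\geq\frac s{2b}.$$

The variable $\sin Z$ is uniform on $[-1,1]$. Thus $\rho:=1+b\sin Z$ is positive, has mean $1$, and satisfies
$$\E[\rho\log\rho]=\sum_{j\geq1}\frac{b^{2j}}{(2j-1)2j(2j+1)}\leq\Big(\log2-\frac12\Big)b^2\leq\frac{b^2}5\leq\frac{d^2}8.$$
By Jensen's inequality and $\E R(Z)=0$,
$$\log\E e^{R(Z)}\geq\E[\rho R(Z)]-\E[\rho\log\rho]\geq\frac s2-\frac{d^2}8\geq\frac s2+\log\cos\frac d2.$$
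This again contradicts \eqref{eq:contra}.
\end{proof}

\begin{remark}[The local loss is of smaller order]
Suppose that $\Lambda$ is finite near $0$, and let $\sigma^2$ be the variance of $G$. As $\delta\to0$ we have $\WM(\delta)\sim\sigma\sqrt{8\delta}$, and \eqref{eq:gammas} holds with $\gamma_1=\gamma_2=\sqrt{2\delta}/\sigma$ and some $L\sim\WM(\delta)$. After the normalization, $L\sim8\delta$. Inequality \eqref{eq:small} holds for all $k\geq1$ and $t>0$, and $\eta(t)\to1$ as $t\to0$. Taking $t$ to be a fixed multiple of $L$, Proposition \ref{prop:crit} gives
$$\limsup_{\delta\to0}\frac{W_k(\delta)}{\WM(\delta)}\leq\Big(1-\frac{\log(1+3k^2)}{3k^2}\Big)^{-1}.$$
\end{remark}

\section{Examples}\label{sec:ex}
We first show that Theorem \ref{th:main} is sharp. Then we give classes of distributions for which simpler estimators satisfy the same bound.

\subsection{Laplace distribution}
The lower bound also covers nonlinear combinations of $k$ sample quantiles.

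\begin{theorem}[Sharpness]\label{th:laplace}
Let $G$ have density $\frac12e^{-|x|}$, and let $k\geq1$ and $\delta\geq2$. Then
$$W_k(\delta)\geq2\Big(1+\frac1k\Big)(\delta-1),\qquad\WM(\delta)\leq2\Big(1+\frac1\delta\Big)\big(\delta+\log(1+\delta)\big).$$
The first bound also holds for the width of the estimators $T(X_{\lceil\lambda_1n\rceil:n},\ldots,X_{\lceil\lambda_jn\rceil:n})$, for all $j\leq k$, all levels $0<\lambda_1<\cdots<\lambda_j<1$, and all continuous $T$ with $T(x+c\one)=T(x)+c$ for $c\in\R$.
\end{theorem}
\begin{proof}
We have $\Lambda(\gamma)=-\log(1-\gamma^2)$ for $|\gamma|<1$. If $J(\theta)\leq\delta$ and $0<\gamma<1$, then $|\theta|\leq(\delta+\Lambda(\gamma))/\gamma$. The choice $\gamma=\delta/(1+\delta)$ gives the bound on $\WM(\delta)$.

Put $t:=2(1+1/k)(\delta-1)\geq2$. Given $x_1<\cdots<x_j$ with $j\leq k$, let $tm_i$ be the length of $(x_i,x_{i+1}]\cap[0,t]$, so that $m$ is a probability vector. Integrate the densities of $X$ and $X+t$ over this intersection, and use $1-e^{-tm_i}\geq m_i(1-e^{-t})$. We get
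$$p_i(x)\geq\frac{1-e^{-t}}2\,m_i\,e^{-t\sum_{l<i}m_l},\qquad p_i(x-t\one)\geq\frac{1-e^{-t}}2\,m_i\,e^{-t\sum_{l>i}m_l}.$$
Since $m$ has at most $k+1$ entries,
$$\sum_{l<i}m_lm_i=\frac12\Big(1-\sum_im_i^2\Big)\leq\frac k{2(k+1)},$$
where the first sum is over pairs. Therefore
\begin{equation}\label{eq:lap}
\max\{H(m|p(x)),H(m|p(x-t\one))\}\leq\frac{kt}{2(k+1)}+\log\frac2{1-e^{-2}}<\delta.
\end{equation}

Suppose that some MQ estimators with at most $k$ levels have width less than $t$. Choose $\theta$ with $\{I_\psi\leq\delta\}\subset(\theta-t,\theta)$; then $\theta-t<0<\theta$. Apply \eqref{eq:lap} to $x_i:=q_i+\theta$, and let $\psi_0<\cdots<\psi_j$ be the values of $\psi$. For every positive probability vector $p$, Jensen's inequality gives
$$-\log\sum_ip_ie^{\gamma\psi_i}\leq H(m|p)-\gamma\sum_im_i\psi_i.$$
Recall the sign of the maximizer in Proposition \ref{prop:LDP}. If $\sum_im_i\psi_i\geq0$, we get $I_\psi(\theta)\leq H(m|p(x))<\delta$. Otherwise we get $I_\psi(\theta-t)\leq H(m|p(x-t\one))<\delta$. Both contradict the choice of $\theta$.

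For the last claim apply \eqref{eq:lap} to $x_i:=t\lambda_i$. Then $m$ is the vector in Lemma \ref{lem:os}. By the contraction principle, the level set of the estimators contains both $T(x)$ and $T(x-t\one)=T(x)-t$.
\end{proof}

By Theorems \ref{th:main} and \ref{th:laplace}, for the Laplace distribution $W_k(\delta)/\WM(\delta)\to1+1/k$ as $\delta\to\infty$. This completes the proof of \eqref{eq:main}.

\subsection{Log-concave distributions}
This class contains the Normal, logistic, Gumbel and Laplace distributions. We use the following fact (Pratt 1981): if $G$ has a log-concave density, then each $\log p_i(x)$ is concave on $\{x_1<\cdots<x_j\}$.

\begin{proposition}[Linear combinations of sample quantiles]\label{prop:L}
Assume Condition \ref{cond} and that $G$ has a log-concave density. Let $t>(1+1/k)\WM(\delta)$. There are $j\leq k$ levels $\lambda_i$, and real weights $b_i$ with sum $1$, such that the estimators $\sum_ib_i\big(X_{\lceil\lambda_in\rceil:n}-G^{-1}(\lambda_i)\big)$ have width at most $t$ at $\delta$.
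\end{proposition}
\begin{proof}
Take $\psi,\alpha,\beta$ satisfying \eqref{eq:crit}, as provided by Theorem \ref{th:main}. Set
$$B_i(x):=p_i(x)^\beta p_i(x-t\one)^\alpha,\qquad B:=\sum_iB_i.$$
By H\"older's inequality, $B<e^{-\delta}$ at the vector of jump points of $\psi$. The function $B$ extends continuously to the compact set $\{-\infty\leq x_1\leq\cdots\leq x_k\leq\infty\}$. Take a minimizer, and delete its infinite coordinates and repetitions. Some coordinate remains, since otherwise $B=1$. We obtain $x^*\in\R^j$ with strictly increasing coordinates, $B(x^*)<e^{-\delta}$ and $\nabla B(x^*)=0$.

Let $m_i:=B_i(x^*)/B(x^*)$, $\lambda_i:=\sum_{l<i}m_l$ and $K(x):=H(m|p(x))$. The function $K$ is convex and continuously differentiable. Moreover
$$\beta K(x)+\alpha K(x-t\one)=\sum_im_i\log\frac{m_i}{B_i(x)}.$$
At $x^*$ this expression has value $-\log B(x^*)>\delta$ and gradient $-\nabla B(x^*)/B(x^*)=0$. Put $w:=\beta\nabla K(x^*)=-\alpha\nabla K(x^*-t\one)$. For $x,y\in\{K\leq\delta\}$, the tangent plane inequalities at $x^*$ and at $x^*-t\one$ give
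$$\delta\geq\beta K(x)+\alpha K(y)>\delta+w\cdot(x-y)-t\,w\cdot\one.$$
The set $\{K\leq\delta\}$ is nonempty, and $x=y$ shows that $w\cdot\one>0$. So $b:=w/(w\cdot\one)$ satisfies $b\cdot(x-y)<t$ on this set. We conclude by Lemma \ref{lem:os} and the contraction principle.
\end{proof}

For $k=1$ the level need not depend on $G$ or $\delta$.

\begin{proposition}[The median]\label{prop:median}
Assume Condition \ref{cond} and that $G$ has a positive continuous density $g$ which is either log-concave, or symmetric and unimodal. Then, for every $\delta>0$, the sample median has width at most $2\WM(\delta)$.
\end{proposition}
\begin{proof}
Let $Q:=G^{-1}$, so that $Q'=1/g(Q)$. The function $Q'(r)+Q'(1-r)$ is nondecreasing on $[1/2,1)$. This is clear in the symmetric unimodal case. In the log-concave case it holds because $g(Q)$ is concave, and so $Q'$ is convex.

Define $v<1/2$ and $u:=1-v$ by $4uv=e^{-2\delta}$. By Lemma \ref{lem:os} the width of the median is $Q(u)-Q(v)$. For $p\in\{u,v\}$ let $\nu_p$ be the equal mixture of the laws of $X$ given $X\leq Q(p)$ and given $X>Q(p)$. Its relative entropy with respect to the law of $X$ is $\delta$. So, by Jensen's inequality, its mean belongs to $\mu+\{J\leq\delta\}$. The difference of the two means is the integral of the difference of the distribution functions, and therefore
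$$\WM(\delta)\geq\frac12\int_0^1\tau(r)Q'(r)dr,\qquad\tau(r):=\frac{u-v}{uv}\min\{r,1-r,v\}.$$
The function $\tau-1_{[v,u]}$ is symmetric about $1/2$ and has integral $0$. It is nonpositive on $[v,u]$ and nonnegative elsewhere. Hence $\int_0^1\tau Q'\geq\int_v^uQ'=Q(u)-Q(v)$.
\end{proof}

\begin{remark}[Scope]
By Theorem \ref{th:laplace} the constants in Propositions \ref{prop:L} and \ref{prop:median} are sharp. For $k\geq2$ the estimators in Definition \ref{def:MQ} are in general not functions of $k$ order statistics with fixed ranks. We do not know whether such functions satisfy the bound $1+1/k$ without log-concavity.
\end{remark}

\appendix
\section{Two numerical inequalities}\label{app}
\begin{lemma}\label{lem:num}
(i) If $k\geq2$ and $0<t\leq2(k+1)$, then $\log(1+3k^2\eta(t))\leq3k^2/(k+1)$.\\
(ii) If $\Delta\geq11/3$, then $4\log\cosh(\Delta/4)\leq\Delta-13/6$.
\end{lemma}
\begin{proof}
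(i) The function $\eta$ is increasing. For $k=2$,
$$\eta(6)=\sum_{n\geq0}\frac{3^n}{n!(2n+1)}\leq2+\frac35\sum_{n\geq2}\frac{3^n}{(n+1)!}=2+\frac{e^3-8.5}5<4.4,$$
and $1+12\cdot4.4<54<e^4$. For $k\geq3$ we have $\eta(t)\leq\int_0^1e^{(k+1)u}du=(e^{k+1}-1)/(k+1)$, and so $1+3k^2\eta(t)\leq3ke^{k+1}$. It remains to check that $\log(3k)\leq2k-4+3/(k+1)$. For $k=3$ this is $\log9\leq2.75$, and for $k\geq4$ we already have $\log(3k)\leq2k-4$.

(ii) The function $\Delta-4\log\cosh(\Delta/4)$ is increasing. At $\Delta=11/3$ the claim follows from $\cosh(11/12)<1.451<e^{3/8}$.
\end{proof}

\end{document}
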